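\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\calclayout
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Nodes}{{\mathcal N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hub}{\mathrm{hub}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\title{Metastability of local tip pool sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a distributed ledger based on a directed acyclic graph, each new block references up to $k$ tips drawn from the delayed local view of its issuer. Under Poisson issuance and bounded delays, the local tip pools are known to be positive recurrent. We show that at a high issuance rate $\lambda$ they can nevertheless have two phases, and we find a sharp threshold for this phenomenon.

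Consider identical nodes with i.i.d.\ non-constant delays. If the delays lie in $[1,2]$ and there are enough nodes, then from every state of size $O(\lambda)$ the pool sizes divided by $\lambda$ approach, in bounded time, the unique positive solution of an explicit equation. The stationary law concentrates there. This extends to heterogeneous networks whose delays obey a triangle inequality and whose issuance shares are small compared with the delay jitter. In contrast, for every $M>2$ and every large $k$ there is a delay law on $\{1,M\}$ such that all large networks have a low and a high phase, each lasting for a time at least $e^{c\lambda}$. The mixing time is then at least exponential in $\lambda$. Suitable heterogeneous networks have two such phases for every $k\ge2$.
\end{abstract}

\maketitle

\section{Introduction}
A queueing system can be stable and still have no single operating point. Positive recurrence gives a unique stationary law, but it does not say what backlog will be observed, or how long the system takes to forget an overload. We study these questions for a queue whose servers act on delayed and mutually inconsistent information.

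The queue is the set of unreferenced blocks, or \emph{tips}, of a ledger based on a directed acyclic graph (DAG). Every new block references $k$ tips, chosen uniformly among those known to its issuer. Since the work of Popov~\cite{Popov}, the performance analysis of such ledgers has rested on the hypothesis that, at a high issuance rate $\lambda$, the number of tips stays close to one value proportional to $\lambda$. For a common view and a constant delay $h$, this value is $k\lambda h/(k-1)$.

M\"uller, Amigo, Reiffers-Masson and Ruano-Rinc\'on~\cite{MARR} introduced a continuous-time model in which every node keeps its own tip pool and receives each block after a random bounded delay. They proved positive Harris recurrence. They left open how the mean pool size depends on the delay laws and issuance rates, and how fast stationarity is approached.

We show that the answers depend on whether a block can be overtaken by a reference to it that comes from a third node. If it cannot, then under conditions on the jitter and the issuance shares we prove Popov's hypothesis for every local pool and compute the limit. If it can, the hypothesis may fail. Identical honest nodes with i.i.d.\ delays can sustain two very different pool sizes, and a single backlog of order $\lambda$ is then remembered for an exponentially long time.

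\subsection{Informal description}
The following heuristic explains the two phases. Suppose that a block reaches each node after time $1$ with a small probability $\theta$, and after time $3$ otherwise. Let all pools have size about $x\lambda$.

\textbf{Fast deliveries:} A block spends a time of order one in the pools of the nodes that receive it early. This contributes about $\theta$ to $x$. Between ages $1$ and $2$, these nodes reference the block about $k\theta/x$ times.

\textbf{Slow deliveries:} Each early reference is itself delivered fast to a given node with probability $\theta$. It then arrives before age $3$, and a slowly delivered block never becomes a tip there. Slow deliveries therefore contribute about $\exp(-k\theta^2/x)$ to $x$.

Up to constants, $x\approx\theta+\exp(-k\theta^2/x)$. If $k\theta\gg\log(1/\theta)$, there is a solution of order $\theta$: small pools produce early references, which keep the pools small. If $k\theta^2\ll1$, there is a solution of order one. Both conditions can hold at once. The mechanism needs two fast hops to beat one slow hop, and this is the origin of the threshold $2$.

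\subsection{Contributions}
All results concern the model of~\cite{MARR}, with the network fixed and $\lambda$ large.
\begin{enumerate}
\item We determine the pool sizes when the delays obey a triangle inequality and have some jitter (Assumptions~\ref{ass:triangle} and~\ref{ass:jitter}), and the network either is homogeneous or has small issuance shares. From any state of size $O(\lambda)$, the rescaled local pools approach the unique positive fixed point of an explicit map, in a time independent of $\lambda$. The stationary pools concentrate there with exponentially small error probability (Theorem~\ref{theo:single}).
\item For homogeneous networks with non-constant delays in $[1,2]$, we identify the limit of this fixed point as the number of nodes grows. It is strictly below Popov's value for the same mean delay, and it is nonincreasing in the convex order of the delay law (Corollary~\ref{cor:formula}). An effect of this kind was observed in the simulations of~\cite{MARR}.
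\item Our main result is that the ratio $2$ is sharp. For every $M>2$, every large $k$ and a suitable delay law on $\{1,M\}$, all large homogeneous networks have two phases with exponentially long lifetimes (Theorem~\ref{theo:two}).
\item For every $k\ge2$ we construct a heterogeneous network with two such phases (Theorem~\ref{theo:allk}). In both families the mixing time is at least $e^{c\lambda}$ (Corollary~\ref{cor:mixing}).
\end{enumerate}

The technical difficulty is that the dynamics are in general not monotone, since one reference can prevent another that would have arrived sooner. The fates of different blocks are also dependent. We avoid deriving a fluid equation. Instead we give each block an explicit score, whose drift has a fixed sign as long as the pools obey a one-sided bound. The sum of the scores then controls the pools at a later time.

\subsection{Related work}

\textbf{Common views.}
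For $k=2$ and a constant delay, King~\cite{King} proved a fluid limit by martingale methods and showed that its equilibrium is globally attracting. Feng and King~\cite{FK} proved a fluid limit with finitely many delay values. Equations for the equilibrium under random delays were derived by Cullen et al.~\cite{CFKS} and Penzkofer et al.~\cite{PSD}. The idea of following one block under independent Poisson references and closing the equation by Little's law comes from this literature, and our map $\Phi$ is its analogue for local views. In these models all issuers share one ledger, so a block never arrives after a reference to it.

\medskip
\textbf{Local and delayed views.}
The closest work is~\cite{MARR}. Its drift and regeneration arguments use issuance gaps longer than the maximal delay. Such gaps are exponentially rare in $\lambda$, so those arguments do not separate the two regimes found here. Kumar et al.~\cite{KRAR} study local views in discrete time with deterministic delays. Dey and Gopalan~\cite{DG} prove one-endedness when each block sees a randomly delayed copy of the whole DAG. Inflation of tip pools by an adversary is studied in~\cite{CPMS}; in the present paper every node follows the protocol.

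\medskip
\textbf{Metastability in networks.}
Bistability is classical in loss networks~\cite{GHK,AFRT}, where it can cause slow mixing~\cite{OT}. Overloads that outlast their trigger are known in computer systems as metastable failures~\cite{BACZ}. The usual cause is extra work created by rerouting or retries. Here the issuance rate never changes, and the feedback acts through the order in which blocks arrive. We know of no earlier example of metastable tip pools under uniform tip selection.

\section{Notations and setting}

\subsection{Peer-to-peer network and block issuance}
The set of nodes is $\Nodes=\{1,\dots,N\}$. Node $i$ has a share $p_i>0$, where $\sum_ip_i=1$, and a delay law $\mu_i$. The integer $k\ge2$ is fixed.

\begin{ass}[Poisson issuance and bounded delays]\label{ass:model}
The nodes issue blocks according to independent Poisson processes of rates $\lambda p_i$. A block issued by $i$ at time $s$ carries a delay vector $D\in[0,\Delta]^N$ with law $\mu_i$, independent of the past and of the references of the block. It reaches node $j$ at time $s+D_j$, and $D_i=0$.
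\end{ass}

This assumption is in force throughout. We write $\underline d_{ij}$ and $\overline d_{ij}$ for the essential infimum and supremum of $D_j$ under $\mu_i$. The network is \emph{homogeneous with delay law $F$} if $p_i=1/N$ for all $i$ and, under each $\mu_i$, the $D_j$ with $j\ne i$ are i.i.d.\ with law $F$.

\subsection{Tip selection and dynamics}
The pool $\pool_t(j)$ consists of the blocks that have reached $j$ by time $t$ and are not referenced by any block that has reached $j$ by time $t$. Its size is $X_t^{(j)}$. A block issued by $i$ at time $t$ references a uniform subset of $\pool_{t-}(i)$ of size $\min\{k,X_{t-}^{(i)}\}$. We say that a reference reaches $j$ when the block containing it does. Since $D_i=0$, each node references a given block at most once.

The observer $o$ issues nothing and has delay $D_o=0$, so $X^{(o)}_t$ counts the unreferenced blocks. A \emph{common tip} is a block in the pools of all nodes; it is necessarily unreferenced. Let $L_t$ be the number of blocks issued in $(t-\Delta,t]$. Only these blocks can be in transit. Hence $\pool_t(j)$ misses at most $L_t$ unreferenced blocks and contains at most $kL_t$ referenced ones (compare \cite[Lemma~2.5]{MARR}). In particular,
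\begin{equation}\label{eq:sandwich}
X_t^{(o)}-L_t\le X_t^{(j)}\le X_t^{(o)}+kL_t .
\end{equation}

An \emph{initial condition} is a finite history of blocks issued up to time $0$, with delays in $[0,\Delta]$ that vanish at the issuer and with at most $k$ references per block. Its \emph{size} is $X_0^{(o)}+L_0$. The \emph{genesis state} consists of one block known to all nodes. By \cite[Theorem~3.5]{MARR}, the tip-configuration chain, observed just after the issuances, is aperiodic and positive Harris recurrent. We write $X_\infty^{(j)}$ for the pool sizes under its invariant law.

\begin{defi}[Overwhelming probability]
An event holds \emph{with overwhelming probability} (w.o.p.) if there are $c,\lambda_0>0$ such that its probability is at least $1-e^{-c\lambda}$ for $\lambda\ge\lambda_0$. The constants may depend on the network and on fixed parameters such as $\eps$, but not on the time $t$ or the initial condition, within their stated ranges. The phrase ``w.o.p., if $P$ then $Q$'' refers to the event that the implication holds.
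\end{defi}

We use without comment that a Poisson variable of mean at most $m\lambda$ is w.o.p.\ at most $(m+\eps)\lambda$.

\subsection{The tagged block}
Let $I$ have law $(p_i)$ and, given $I$, let $D$ have law $\mu_I$. For $l\in\Nodes$, let $D^{(l)}$ have law $\mu_l$ and let $E_l$ be standard exponential. The pair $(I,D)$ and all the $D^{(l)}$ and $E_l$ are independent. For $y\in[0,\infty)^N$, $J\subseteq\Nodes$ and $j\in\Nodes\cup\{o\}$, put
\[
w_l:=\frac{y_lE_l}{kp_l},\qquad
R_j^J(y):=\min_{l\in J}\bigl\{D_l+w_l+D^{(l)}_j\bigr\},\qquad R_j:=R_j^{\Nodes}.
\]
If $y_l>0$, then $w_l$ is exponential with rate $a_l:=kp_l/y_l$. Thus $R_j(y)$ is the age at which $j$ would first see a reference if each node $l$ referenced the block a time $w_l$ after receiving it, whatever the others did. Define
\begin{equation}\label{eq:Phi}
\Phi_j(y):=\E\bigl(R_j(y)-D_j\bigr)^+=\int_0^\infty\P\bigl(D_j\le v<R_j(y)\bigr)\,dv,
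\end{equation}
and $\Phi:=(\Phi_j)_{j\in\Nodes}$. Each $\Phi_j$ is continuous and nondecreasing in every coordinate.

\section{Estimates at high issuance rate}

\subsection{A priori bounds}

\begin{lem}[Size and oscillation]\label{lem:apriori}
\leavevmode
\begin{enumerate}
\item[(a)] For every $K$ there is $C$ such that $\E\,3^{X_t^{(o)}/2}\le e^{C\lambda}$ for all $t\ge0$, all $\lambda\ge1$ and all initial conditions of size at most $K\lambda$. Hence, for some $K'$, w.o.p.\ $X_t^{(j)}\le K'\lambda$ for all $j\in\Nodes\cup\{o\}$.
\item[(b)] Let $\delta>0$ and $t\ge\Delta$. W.o.p., $|X_r^{(j)}-X_t^{(j)}|\le2k\delta\lambda$ for all $r\in[t,t+\delta]$ and all $j$. From the genesis state this holds for all $t\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $X^{(o)}\ge(8k+1)L+2$ just before an issuance. The issuer's pool then contains at least $8kL+2$ unreferenced blocks and at most $kL$ others. Its first two choices are both unreferenced with probability at least $3/4$, and in that case $X^{(o)}$ drops by at least one. It never rises by more than one. So $3^{X^{(o)}/2}$ is multiplied on average by at most $\rho:=\frac34 3^{-1/2}+\frac14 3^{1/2}=\sqrt3/2$. In every state the factor is at most $\sqrt3\le\rho+1$. Therefore $f(t):=\E\,3^{X_t^{(o)}/2}$ satisfies, for almost every $t$,
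\[
f'(t)\le\lambda\Bigl(-(1-\rho)f(t)+\E\,3^{((8k+1)L_t+2)/2}\Bigr).
\]
The count $L_t$ is at most $K\lambda$ plus a Poisson variable of mean at most $\lambda\Delta$. Thus $f(0)$ and the last expectation are $e^{O(\lambda)}$, uniformly in $t$, and so is $f(t)$. Markov's inequality and~\eqref{eq:sandwich} give the second claim.

(b) In the stated range, the number of blocks reaching $j$ during $(t,t+\delta]$ is Poisson with mean at most $\delta\lambda$. Each of them changes $X^{(j)}$ by at most $k$.
\end{proof}

\subsection{Scores and their drift}
At time $r$, node $l$ references each block of its pool at rate
\[
\alpha_l(r):=\lambda p_l\min\{1,k/X_{r-}^{(l)}\}.
\]
For $y_l>0$ and $\lambda\ge k/y_l$ we have
\begin{equation}\label{eq:rates}
X^{(l)}_{r-}\ge y_l\lambda\ \Rightarrow\ \alpha_l(r)\le a_l,
\qquad
X^{(l)}_{r-}\le y_l\lambda\ \Rightarrow\ \alpha_l(r)\ge a_l .
\end{equation}

A \emph{score} on $[t_0,t_1]\subset[0,\infty)$ gives each block $b$, from its issue time on, an adapted value $u_b(r)\in[0,1]$ with the following properties.
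\begin{itemize}
\item The initial value of a block issued at $s>t_0$ depends only on $s$, its issuer and its delay vector. Its mean is denoted by $\nu(s)$.
\item The path $u_b$ is Lipschitz, except for jumps when a reference to $b$ is issued.
\item Such a jump depends only on the past and on the issuer $l$ and the delay vector of the referencing block. Its mean under $\mu_l$ is denoted by $m_{b,l}(r)$.
\end{itemize}
The \emph{drift} of $u_b$ is
\[
\mathcal Du_b(r):=u_b'(r)+\sum_{l\in\Nodes}\alpha_l(r)\,\1\{b\in\pool_{r-}(l)\}\,m_{b,l}(r).
\]

\begin{lem}[Concentration of the total score]\label{lem:score}
Let $U(r):=\sum_bu_b(r)$, $t_1-t_0\le A$ and $\eps>0$. Then w.o.p., with constants depending only on $k$, $A$ and $\eps$,
\[
\Bigl|U(t_1)-U(t_0)-\lambda\int_{t_0}^{t_1}\nu(s)\,ds-\int_{t_0}^{t_1}\sum_b\mathcal Du_b(r)\,dr\Bigr|\le\eps\lambda .
\]
\end{lem}

\begin{proof}
Let $Z_{t_1}$ be the expression between the bars. The delay vector of a new block is independent of its references. By linearity, $(Z_r)$ is therefore the compensated sum of the jumps of $U$. These occur at rate at most $\lambda$ and have size at most $k+1$. Since $e^z-1-z\le z^2$ for $|z|\le1$, the process $\exp\{zZ_r-\lambda(r-t_0)z^2(k+1)^2\}$ is a supermartingale whenever $|z|(k+1)\le1$. This is the usual exponential martingale bound; see~\cite{DN}. Markov's inequality with a small $z$ of either sign finishes the proof.
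\end{proof}

\begin{lem}[Old blocks]\label{lem:old}
Let $y,\eps>0$, $A\ge2\Delta$, $t\ge A$ and $j\in\Nodes\cup\{o\}$. W.o.p., if $X^{(l)}\le y\lambda$ on $[t-A,t)$ for all $l\in\Nodes$, then $\pool_t(j)$ contains at most
\[
e^{-(A-2\Delta)k/y}X^{(o)}_{t-A}+\eps\lambda
\]
blocks issued by time $t-A$.
\end{lem}

\begin{proof}
Every such block is unreferenced at time $t-\Delta$. On $[t-A+\Delta,t-\Delta]$, give the score $e^{-(t-\Delta-r)k/y}$ to each block that was issued by time $t-A$ and is unreferenced at time $r$. Give score $0$ to all others. A block with positive score lies in every pool, and $\sum_l\alpha_l(r)\ge k/y$ by~\eqref{eq:rates}. So all drifts are nonpositive, and Lemma~\ref{lem:score} applies.
\end{proof}

\subsection{Comparison with the tagged block}
The tagged block always gives a lower bound on the pools. It gives an upper bound under the following condition.

\begin{ass}[Triangle inequality]\label{ass:triangle}
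For all distinct nodes $m,l,j$ we have $\overline d_{mj}\le\underline d_{ml}+\underline d_{lj}$.
\end{ass}

This holds if the delays between distinct nodes lie in $[1,2]$. More generally, it holds if each such delay is a fixed metric distance plus a random overhead in an interval $[h,2h]$. No independence between the coordinates of a delay vector is required.

\begin{lem}[Comparison]\label{lem:compare}
Fix $j\in\Nodes\cup\{o\}$, $J\subseteq\Nodes$, $y\in[0,\infty)^N$, $A,\eps>0$ and a Borel set $B\subseteq[0,A)\times[0,\Delta]^N$. For $t\ge A$, consider the blocks whose age at time $t$ and delay vector form a pair in $B$. Let $Y_t$ count those for which no reference issued by a node of $J$ has reached $j$ by time $t$. Put
\[
\Gamma:=\int_0^A\P\bigl((v,D)\in B,\ R_j^J(y)>v\bigr)\,dv .
\]
\begin{enumerate}
\item[(a)] W.o.p., if $X^{(l)}\ge y_l\lambda$ on $[t-A,t)$ for all $l\in J$, then $Y_t\ge(\Gamma-\eps)\lambda$.
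\item[(b)] Suppose that Assumption~\ref{ass:triangle} holds, $J=\Nodes$, and all $y_l>0$. W.o.p., if $X^{(l)}\le y_l\lambda$ on $[t-A,t)$ for all $l$, then $Y_t\le(\Gamma+\eps)\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $G_l(v):=\P(D_j^{(l)}>v)$ for $v\in\mathbb R$. For a block $b$ with issue time $s$ and delay vector $D$, define on $[t-A,t]$ the score
\[
u_b(r):=\1\{(t-s,D)\in B\}\prod_{l\in J}\phi_l(r).
\]
If $l$ has referenced $b$ by time $r$, then $\phi_l(r)$ is the indicator that this reference reaches $j$ after time $t$. Otherwise
\[
\phi_l(r):=
\begin{cases}
\displaystyle\int_0^\infty a_le^{-a_lw}\,G_l\bigl(t-\max\{r,s+D_l\}-w\bigr)\,dw,&y_l>0,\\[0.8em]
G_l(t-s-D_l),&y_l=0.
\end{cases}
\]
Given $D$, the terms in the minimum defining $R_j^J(y)$ are independent. Hence $\int_{t-A}^t\nu(s)\,ds=\Gamma$. Moreover $U(t-A)=0$ and $U(t)\le Y_t$. If all $y_l>0$, then $U(t)=Y_t$, because $G_l=1$ on $(-\infty,0)$. By Lemma~\ref{lem:score}, it remains to find the sign of the drift.

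Node $l$ contributes to $\mathcal Du_b(r)$ only if it has received $b$ and has not yet referenced it. A reference by $l$ at time $r$ changes $\phi_l$ to a variable with mean $G_l(t-r)$. If $y_l>0$, then $\phi_l(r)\ge G_l(t-r)$ and $\phi_l'(r)=a_l(\phi_l(r)-G_l(t-r))$ for almost every such $r$. The contribution of $l$ is therefore
\begin{equation}\label{eq:contribution}
\bigl(a_l-\alpha_l(r)\1\{b\in\pool_{r-}(l)\}\bigr)\,\bigl(\phi_l(r)-G_l(t-r)\bigr)\prod_{m\in J\setminus\{l\}}\phi_m(r).
\end{equation}

(a) By~\eqref{eq:rates}, the expression~\eqref{eq:contribution} is nonnegative. If $y_l=0$, then $\phi_l$ is constant until it jumps, and its mean jump is $G_l(t-r)-G_l(t-s-D_l)\ge0$.

(b) If $b\in\pool_{r-}(l)$, then~\eqref{eq:contribution} is nonpositive by~\eqref{eq:rates}. Otherwise some node $m\ne l$ issued a reference to $b$, at a time $r_m$, that has reached $l$ by time $r$. We claim that~\eqref{eq:contribution} then vanishes. If $j\in\{m,l,o\}$, this reference has also reached $j$, so $\phi_m(r)=0$. Now let $m,l,j$ be distinct nodes, and suppose that the middle factor is nonzero. Then $G_l(t-r)<1$, so $t-r\ge\underline d_{lj}$. It follows that
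\[
r_m+\overline d_{mj}\le r_m+\underline d_{ml}+\underline d_{lj}\le r+\underline d_{lj}\le t,
\]
and again $\phi_m(r)=0$.
\end{proof}

\section{A single phase under the triangle inequality}\label{sec:single}

For $j\in\Nodes$, define the \emph{jitter} $\xi_j:=(D_j^{(I)}-D_j)^+$. It compares the delays to $j$ of two independent blocks from the same random issuer.

\begin{ass}[Jitter]\label{ass:jitter}
For every $j\in\Nodes$ we have $\P(\xi_j>0)>kp_j$.
\end{ass}

If the delays between distinct nodes have no atoms, this says that $p_j<1/(2k+1)$ for all $j$. For a homogeneous network it says that $(N-1)\P(\delta_1<\delta_2)>k$, where $\delta_1,\delta_2$ are independent with law $F$. It therefore holds for all large $N$ unless $F$ is a point mass.

Let $\gamma:=\min_j\E\xi_j$ and $p_{\max}:=\max_ip_i$. We say that the network has \emph{small shares} if
\begin{equation}\label{eq:small}
25\,k\,p_{\max}\le(\gamma/\Delta)^2 .
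\end{equation}
This implies Assumption~\ref{ass:jitter}, since $\P(\xi_j>0)\ge\gamma/\Delta$.

\subsection{The fixed-point equation}
Fix $j\in\Nodes$ and put $\sigma_l:=D_l+D_j^{(l)}-D_j$. Then $\sigma_l\in[-\Delta,2\Delta]$ and $R_j(y)-D_j=\min_l(\sigma_l+w_l)$. Under Assumption~\ref{ass:triangle}, almost surely
\begin{equation}\label{eq:slack}
\sigma_j=0,\qquad\sigma_I^+=\xi_j,\qquad\sigma_l\ge\xi_j\quad\text{for }l\notin\{I,j\}.
\end{equation}
For $I=j$ this is clear. For $I\ne j$, the last inequality follows from $D_l+D_j^{(l)}\ge\overline d_{Ij}\ge\max\{D_j,D_j^{(I)}\}$.

\begin{lem}[Extremal fixed points]\label{lem:fixed}
Under Assumptions~\ref{ass:triangle} and~\ref{ass:jitter}, the map $\Phi$ has a smallest fixed point $x^-$ and a largest fixed point $x^+$ in $(0,\infty)^N$. Its iterates converge to $x^-$ from every sufficiently small positive constant vector, and to $x^+$ from every constant vector with entries at least $4\Delta$. In particular $x_j^+\le4\Delta$ for all $j$.
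\end{lem}

\begin{proof}
By~\eqref{eq:slack}, for positive $y$,
\begin{equation}\label{eq:Phibounds}
\frac{y_j}{kp_j}\P(w_j<\xi_j)=\E\min\{w_j,\xi_j\}\le\Phi_j(y)\le2\Delta+\frac{\max_ly_l}{k}.
\end{equation}
By Assumption~\ref{ass:jitter}, there is $y_*>0$ such that $\Phi_j(y)>y_j$ whenever $0<y_j\le y_*$. Since $k\ge2$, all positive fixed points lie in $(y_*,4\Delta]^N$. The iterates from a constant in $(0,y_*]$ increase and are bounded. Those from a constant at least $4\Delta$ decrease and stay above the former. By continuity both sequences converge to fixed points, and by monotonicity these enclose every positive fixed point.
\end{proof}

Uniqueness will follow from Krasnosel'ski\u{\i}'s argument for monotone sublinear maps~\cite{Kras}. Sublinearity needs proof because $\sigma_I$ can be negative: a block can still be overtaken by a reference from its own issuer.

\begin{prop}[Uniqueness]\label{prop:unique}
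Suppose that Assumptions~\ref{ass:triangle} and~\ref{ass:jitter} hold, and that the network is homogeneous or has small shares. Then $x^-=x^+$. In the homogeneous case, $c\mapsto\Phi_j(c,\dots,c)/c$ is strictly decreasing on $(0,\infty)$.
\end{prop}

\begin{proof}
For positive $y$, the minimum of $\sigma_l+w_l$ is almost surely nonzero and attained at a unique index $l^*$. Put
\[
S_j(y):=\E\bigl[\sigma_{l^*};\,R_j(y)>D_j\bigr].
\]
Differentiating under the expectation in~\eqref{eq:Phi} gives
\begin{equation}\label{eq:euler}
\frac{d}{dc}\,\frac{\Phi_j(cy)}{c}=-\frac{S_j(cy)}{c^2}.
\end{equation}
Suppose that $S_j(cx^-)>0$ for all $c\ge1$ and all $j$. If $c:=\max_lx_l^+/x_l^-$ were larger than $1$ and attained at $j$, then
\[
x_j^+=\Phi_j(x^+)\le\Phi_j(cx^-)<c\,\Phi_j(x^-)=x_j^+,
\]
a contradiction. It thus suffices to prove this positivity.

\smallskip\noindent\emph{Homogeneous networks.}
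By symmetry $x^-$ is a constant vector. Let $y$ be any positive constant vector, so that all $w_l$ have the same rate $a$. We show that the event $\{l^*=I\ne j\}$ contributes zero to $S_j(y)$. Condition on $I=i\ne j$, on the unordered pair $\{d,d'\}=\{D_j,D_j^{(i)}\}$ with $\delta:=d'-d\ge0$, and on
\[
V:=\min_{l\notin\{i,j\}}\bigl\{D_l+w_l+D_j^{(l)}\bigr\}-d'\ge0 .
\]
If $\delta=0$, then $\sigma_i=0$. Otherwise the two orders of the pair are equally likely.
\begin{itemize}
\item If $D_j=d$, then $\sigma_i=\delta$, and $\{l^*=i,\,R_j>D_j\}$ is the event $\{w_i<V,\ w_i+\delta<w_j\}$.
\item If $D_j=d'$, then $\sigma_i=-\delta$, and it is the event $\{0<w_i-\delta<\min\{V,w_j\}\}$.
\end{itemize}
By lack of memory, both events have probability $e^{-a\delta}\P(w_i<\min\{V,w_j\})$. The two contributions cancel.

All other contributions are nonnegative by~\eqref{eq:slack}. The two assumptions force the delays between distinct nodes to be positive. Hence the event $\{I=j\ne l^*\}$ contributes a positive amount, and $S_j(y)>0$. With~\eqref{eq:euler}, this also proves the last claim of the proposition.

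\smallskip\noindent\emph{Small shares.}
At $y=x^-$, the bound~\eqref{eq:Phibounds} gives $\P(w_j<\xi_j)\le kp_j$. It then gives $x_j^-\ge\E\xi_j-\Delta kp_j\ge\gamma/2$. Now let $y=cx^-$ with $c\ge1$. For every $i$,
\[
a_i\le\frac{2kp_{\max}}{c\gamma},\qquad\sum_{l\ne i}a_l\ge\frac{k(1-p_i)}{4c\Delta}\ge\frac1{4c\Delta}.
\]
On $\{l^*=i,\,R_j>D_j\}$ we have $0<\sigma_i+w_i<2\Delta+\min_{l\ne i}w_l$. Since $w_i$ has density at most $a_i$,
\[
\P(l^*=i,\,R_j>D_j\mid I)\le a_i(2\Delta+4c\Delta)\le12kp_{\max}\Delta/\gamma .
\]
By~\eqref{eq:slack}, on $\{\xi_j>0,\,l^*\ne j\}$ we have $R_j>D_j$ and $\sigma_{l^*}\ge\xi_j$. Also, $\sigma_{l^*}<0$ requires $l^*=I$, and $l^*=j$ implies $R_j>D_j$. Thus
\[
S_j(y)\ge\E\xi_j-\Delta\P(l^*=j)-\Delta\P(l^*=I,\,R_j>D_j)\ge\gamma-\frac{24kp_{\max}\Delta^2}{\gamma},
\]
which is positive by~\eqref{eq:small}.
\end{proof}

\subsection{Convergence and stationary pool sizes}
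Put $x_o^\pm:=\Phi_o(x^\pm)$.

\begin{theo}[Single phase]\label{theo:single}
Suppose that Assumptions~\ref{ass:triangle} and~\ref{ass:jitter} hold. For all $K,\eps>0$ there is $T<\infty$, independent of $\lambda$, such that for $t\ge T$ and initial conditions of size at most $K\lambda$, w.o.p.
\begin{equation}\label{eq:single}
x_j^--\eps\le X_t^{(j)}/\lambda\le x_j^++\eps,\qquad j\in\Nodes\cup\{o\}.
\end{equation}
Suppose in addition that the network is homogeneous or has small shares. Then $x^-=x^+=x$, the unique positive solution of $x=\Phi(x)$. With $x_o:=\Phi_o(x)$, for every $j\in\Nodes\cup\{o\}$ we have $|X_\infty^{(j)}/\lambda-x_j|\le\eps$ w.o.p., and
\[
\lim_{\lambda\to\infty}\lambda^{-1}\E X_\infty^{(j)}=x_j .
\]
\end{theo}

\begin{proof}
Fix $K$. Call $y\in(0,\infty)^N$ an \emph{eventual lower bound} if for every $\eps>0$ there is $T$ such that, for $t\ge T$, w.o.p.\ $X_t^{(j)}\ge(y_j-\eps)\lambda$ for all $j\in\Nodes$. Define eventual upper bounds in the same way. Both properties pass to positive limits. By Lemma~\ref{lem:apriori}(b) and a finite time grid, such a bound holds w.o.p.\ throughout $[t-A,t]$, for any fixed $A$ and all large $t$.

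\smallskip\noindent\emph{Step 1: initial bounds.}
By Lemma~\ref{lem:apriori}(a), every large constant vector is an eventual upper bound. For a lower bound, choose $\delta>0$ with $\P(\xi_j>\delta)>kp_j$ for all $j$. Apply Lemma~\ref{lem:compare}(a) with
\[
J=\Nodes\setminus\{j\},\quad y=0,\quad A=\Delta+\delta,\quad B=\{(v,D):D_j\le v<D_j+\delta\}.
\]
Its hypothesis is void, and $\Gamma\ge\delta\,\P(\xi_j>\delta)$ by~\eqref{eq:slack}. The blocks counted by $Y_t$ reached $j$ during $(t-\delta,t]$. Each lies in $\pool_t(j)$ unless $j$ itself referenced it in that interval. W.o.p.\ $j$ makes at most $(kp_j\delta+\eps)\lambda$ references there, so
\[
X_t^{(j)}\ge\bigl(\delta\,\P(\xi_j>\delta)-\delta kp_j-2\eps\bigr)\lambda .
\]
Hence every small positive constant vector is an eventual lower bound.

\smallskip\noindent\emph{Step 2: iteration.}
Take $J=\Nodes$ and $B=\{(v,D):D_j\le v<A\}$ in Lemma~\ref{lem:compare}. Then $Y_t$ counts the blocks of $\pool_t(j)$ with age less than $A$, and $\Gamma$ increases to $\Phi_j(y)$ as $A\to\infty$. Let $y$ be an eventual lower bound. Part (a), applied to a slightly smaller vector with $A$ large, shows that $\Phi(y)$ is an eventual lower bound. Let $y$ be an eventual upper bound. Part (b), applied to a slightly larger vector, bounds the number of blocks of age less than $A$. By Lemmas~\ref{lem:old} and~\ref{lem:apriori}(a), the older blocks contribute an arbitrarily small multiple of $\lambda$ when $A$ is large. So $\Phi(y)$ is an eventual upper bound.

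By Lemma~\ref{lem:fixed}, $x^-$ is an eventual lower bound and $x^+$ an eventual upper bound. One more application of Step~2, with $j=o$, completes the proof of~\eqref{eq:single}. Uniqueness is Proposition~\ref{prop:unique}.

\smallskip\noindent\emph{Step 3: stationarity.}
Start from the genesis state, and let $t_n$ be the issuance times. For $g\ge0$ put $g^*(m):=\max_{|m'-m|\le k}g(m')$. An issuance changes a pool size by at most $k$. The ergodic theorem for positive Harris chains, Fatou's lemma and the compensation formula give
\[
\E g(X_\infty^{(j)})\le\liminf_{t\to\infty}\frac1{\lambda t}\,\E\sum_{t_n\le t}g^*(X^{(j)}_{t_n-})
=\liminf_{t\to\infty}\frac1t\int_0^t\E g^*(X_r^{(j)})\,dr .
\]
Taking $g(m)=\1\{|m/\lambda-x_j|>\eps\}$ and using~\eqref{eq:single} with $\eps/2$ proves concentration. Taking $g(m)=m^2$ and using Lemma~\ref{lem:apriori}(a) and~\eqref{eq:sandwich} gives $\E(X_\infty^{(j)})^2=O(\lambda^2)$. Hence the rescaled means converge.
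\end{proof}

\begin{cor}[Large homogeneous networks]\label{cor:formula}
Let $F$ be a law on $[1,2]$ with mean $h$ that is not a point mass, and let $\delta_1,\delta_2$ be independent with law $F$. For homogeneous networks with delay law $F$, the limit
\[
x_F:=\lim_{N\to\infty}\lim_{\lambda\to\infty}\lambda^{-1}\E X_\infty^{(1)}
\]
exists and is the unique positive solution of
\begin{equation}\label{eq:formula}
x=\int_0^\infty\exp\Bigl(-\frac kx\,\E(v-\delta_1-\delta_2)^+\Bigr)dv-h .
\end{equation}
It satisfies $x_F<kh/(k-1)$, and among such laws it is nonincreasing in the convex order.
\end{cor}

\begin{proof}
Write $\Lambda(v):=\E(v-\delta_1-\delta_2)^+$, and let $\Psi(x)$ be the right side of~\eqref{eq:formula}. Fix $x>0$, take $y=(x,\dots,x)$ and let $N\to\infty$. The terms $l\in\{I,j\}$ of $R_j(y)$ tend to infinity in probability. The minimum of the other terms is at least $2\ge D_j$, and it exceeds $v$ with probability tending to $e^{-k\Lambda(v)/x}$. Also, $R_j(y)$ is at most $4$ plus an exponential variable of rate $k/x$. Hence $\Phi_j(y)\to\Psi(x)$. Now
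\[
\frac{\Psi(x)}x=\frac{2-h}x+\int_0^\infty e^{-k\Lambda(2+xs)/x}\,ds .
\]
Since $h<2$ and $\Lambda$ is convex with $\Lambda(2)=0$, this continuous function decreases strictly from $+\infty$. Jensen's inequality gives $\Lambda(v)\ge(v-2h)^+$, strictly near $v=2h$. So $\Psi(x)<h+x/k$. Therefore~\eqref{eq:formula} has a unique positive root, and this root is less than $kh/(k-1)$. By the monotonicity in Proposition~\ref{prop:unique}, the fixed points for finite $N$ converge to it. Finally, increasing $F$ in the convex order preserves $h$ and increases $\Lambda$, and so it decreases $\Psi$.
\end{proof}

\section{Two phases without the triangle inequality}\label{sec:two}

\subsection{Overtaking and persistence}
Lemma~\ref{lem:compare}(b) is no longer available. In its place we count only references made so early that nobody except the issuer of the block can prevent them.

\begin{lem}[Overtaking]\label{lem:overtake}
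Suppose that all delays between distinct nodes are at least $1$. Let $i,j\in\Nodes$, possibly equal, and let $\mathcal H\subseteq\Nodes\setminus\{i,j\}$ be a set of nodes with a common share $p'$. Assume that:
\begin{itemize}
\item the delays from $i$ to the nodes of $\mathcal H$ are independent, and each equals $1$ with probability $\theta$ and is at least $2$ otherwise;
\item for each $l\in\mathcal H$, the delay from $l$ to $j$ is at most $d$ with probability $\kappa$.
\end{itemize}
Let $y,\eps>0$, $\eta\in(0,1]$, $1+\eta+d\le A'<A$ and $t\ge0$. Put $a:=kp'/y$ and
\[
\varpi:=\bigl(1-\theta(1-\theta)\kappa(1-e^{-a\eta})\bigr)^{|\mathcal H|}.
\]
W.o.p., if $X^{(l)}\le y\lambda$ on $[0,t)$ for all $l\in\mathcal H$, then $\pool_t(j)$ contains at most $(p_i(A-A')\varpi+\eps)\lambda$ blocks that were issued by $i$ after time $0$ and have age in $[A',A)$.
\end{lem}

\begin{proof}
We define a score on $[(t-A)^+,t]$. Let $b$ be issued by $i$ at a time $s>0$ with $t-s\in[A',A)$, and let $D$ be its delay vector. Call $[s+1,s+1+\eta]$ its \emph{window}, and set
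\[
u_b(r):=\prod_{l\in\mathcal H:\,D_l=1}\bigl(1-\beta_l(r)\chi_l(r)\bigr).
\]
All other blocks have score $0$. Here $\beta_l(r)=1-\theta$ until $i$ references $b$. From then on, $\beta_l$ is the indicator that this reference has delay at least $2$ to $l$. If $l$ has referenced $b$ within the window by time $r$, then $\chi_l(r)$ is the indicator that its reference has delay at most $d$ to $j$. Otherwise
\[
\chi_l(r):=\kappa\Bigl(1-\exp\bigl\{-a\,(s+1+\eta-\max\{r,s+1\})^+\bigr\}\Bigr).
\]
The mean of $u_b(s)$ is $\varpi$. If $b\in\pool_t(j)$, then all $\chi_l(t)=0$, because $t\ge s+1+\eta+d$. In that case $u_b(t)=1$. By Lemma~\ref{lem:score}, it remains to show that the drift is nonpositive.

A reference by $i$ replaces the $\beta_l$ by independent variables with the same means. Since $u_b$ is affine in each $\beta_l$, the mean jump is zero. A node $l\in\mathcal H$ with $D_l=1$ contributes only inside the window and before it references $b$. There $\chi_l'=-a(\kappa-\chi_l)$, so its contribution is
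\[
-\beta_l\,\bigl(\alpha_l(r)\1\{b\in\pool_{r-}(l)\}-a\bigr)\,(\kappa-\chi_l)
\prod_{m\in\mathcal H\setminus\{l\}:\,D_m=1}(1-\beta_m\chi_m).
\]
In the interior of the window, $b$ has reached $l$ and has age less than $2$. No reference from a node outside $\{i,l\}$ can reach $l$ before age $2$. If $\beta_l>0$, no reference from $i$ has reached $l$ either, and so $b\in\pool_{r-}(l)$. Since $\alpha_l(r)\ge a$ and $\chi_l\le\kappa$, the contribution is nonpositive.
\end{proof}

We say that a bound on the pools \emph{persists} if there is $c>0$ such that, for all large $\lambda$, it holds simultaneously for all $t\in[0,e^{c\lambda}]$ with probability at least $1-e^{-c\lambda}$. The constants are uniform over the stated initial conditions.

\begin{lem}[Persistence]\label{lem:persist}
Let $\mathcal G\subseteq\Nodes$ and $y>0$.
\begin{enumerate}
\item[(a)] Start from the genesis state and let $0<y'<y$. Suppose that for $t\ge0$, w.o.p., if $\max_{j\in\mathcal G}X^{(j)}\le y\lambda$ on $[0,t)$, then $\max_{j\in\mathcal G}X_t^{(j)}\le y'\lambda$. Then the bound $\max_{j\in\mathcal G}X_t^{(j)}\le y\lambda$ persists.
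\item[(b)] Let $y'>y$ and $A\ge\Delta$. Suppose that for $t\ge A$, w.o.p., if $\min_{j\in\mathcal G}X^{(j)}\ge y\lambda$ on $[0,t)$, then $\min_{j\in\mathcal G}X_t^{(j)}\ge y'\lambda$. Then the bound $\min_{j\in\mathcal G}X_t^{(j)}\ge y\lambda$ persists from every initial condition with at least $(y+2kA)\lambda$ common tips.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r_0=0$ in (a) and $r_0=A$ in (b). The bound holds on $[0,r_0]$ w.o.p. In (a) this is trivial. In (b), w.o.p.\ at most $2A\lambda$ blocks are issued in $(0,A]$, so at least $y\lambda$ of the initial common tips stay unreferenced.

Choose $\delta>0$ with $2k\delta<|y-y'|$, and put $r_n:=r_0+n\delta$. Suppose that the bound holds on $[0,r_n]$. The hypothesis at $t=r_n$ and Lemma~\ref{lem:apriori}(b) extend it to $[0,r_{n+1}]$, outside an event of probability at most $e^{-c'\lambda}$, where $c'$ does not depend on $n$. A union bound proves the claim with $c=c'/3$.
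\end{proof}

\subsection{Identical nodes with independent delays}

\begin{theo}[Two phases]\label{theo:two}
Let $M>2$ and $\eta:=\min\{M-2,1\}$. Suppose that $\theta\in(0,1/2]$ and the integer $k$ satisfy
\begin{equation}\label{eq:window}
\frac{8M\log(1/\theta)}{\eta\,\theta}\le k\le\frac1{8M\theta^2}.
\end{equation}
Consider the homogeneous network in which each delay between distinct nodes equals $1$ with probability $\theta$ and $M$ otherwise. For every sufficiently large $N$ the following hold.
\begin{enumerate}
\item[(a)] From the genesis state, the bound $\max_{j\in\Nodes}X_t^{(j)}\le2M\theta\lambda$ persists.
\item[(b)] From every initial condition with at least $2k(M+2)\lambda$ common tips, the bound $\min_{j\in\Nodes}X_t^{(j)}\ge\lambda/2$ persists.
\end{enumerate}
\end{theo}

Condition~\eqref{eq:window} forces $2M\theta<1/2$, so the two bounds exclude each other. For every large $k$ the condition holds with $\theta=k^{-2/3}$, and the ratio of the two bounds is then $k^{2/3}/(4M)$. Assumption~\ref{ass:jitter} holds for large $N$. Thus the triangle inequality is the only hypothesis of Theorem~\ref{theo:single} that fails. In the homogeneous case of that theorem, the interval $[1,2]$ cannot be replaced by $[1,M]$ for any $M>2$.

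\begin{proof}
We have $\Delta=M$, and we apply Lemma~\ref{lem:persist} with $\mathcal G=\Nodes$.

(a) Put $y:=2M\theta$ and $A:=2M+1$. Assume that all local pools are at most $y\lambda$ on $[0,t)$. We split $\pool_t(j)$ by age and ignore the genesis block. Each estimate below holds w.o.p., up to an additive error $\eps\lambda$.

\smallskip\noindent\emph{Age less than $M$.}
Such a block has reached $j$ only if $j$ issued it, or if it has delay $1$ to $j$ and age at least $1$. There are at most $(M/N+(M-1)\theta)\lambda$ of these.

\smallskip\noindent\emph{Age in $[M,A)$.}
Apply Lemma~\ref{lem:overtake} to each issuer $i$, with $d=1$, $\kappa=\theta$, $A'=M\ge2+\eta$ and $|\mathcal H|=N-2$. There are at most $(M+1)\varpi\lambda$ such blocks in total. By the lower bound in~\eqref{eq:window},
\[
\lim_{N\to\infty}\varpi=\exp\Bigl(-\frac{\theta^2(1-\theta)k\eta}{y}\Bigr)
\le\exp\Bigl(-\frac{k\eta\theta}{4M}\Bigr)\le\theta^2 .
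\]

\smallskip\noindent\emph{Age at least $A$.}
Here we may assume $t\ge A$. By~\eqref{eq:sandwich}, w.o.p.\ $X^{(o)}_{t-A}\le(y+2M)\lambda\le3M\lambda$. Moreover $k/y\ge4\theta^{-2}\log(1/\theta)\ge16\log(1/\theta)$. By Lemma~\ref{lem:old}, there are at most $3M\theta^{16}\lambda$ such blocks.

\smallskip
Since $\theta\le1/2$,
\[
(M-1)\theta+(M+1)\theta^2+3M\theta^{16}<2M\theta=y .
\]
For large $N$ and small $\eps$, the three estimates therefore add up to at most $y'\lambda$ with $y'<y$. Lemma~\ref{lem:persist}(a) applies.

(b) Apply Lemma~\ref{lem:compare}(a) with $J=\Nodes$, all $y_l=1/2$, $A=M+1$ and $B=\{(v,D):M\le v<M+1\}$. Every block counted by $Y_t$ has reached $j$, so $X_t^{(j)}\ge Y_t$. Also $\Gamma\ge\P(R_j(y)\ge M+1)$, and each $w_l$ has rate $2k/N$.

For $l\notin\{I,j\}$, the inequality $D_l+w_l+D_j^{(l)}<M+1$ requires $D_l=D_j^{(l)}=1$ and $w_l<M-1$. For $l\in\{I,j\}$ it requires $w_l<M+1$. Hence
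\[
\P(R_j(y)<M+1)\le2(M-1)k\theta^2+\frac{4k(M+1)}N .
\]
By the upper bound in~\eqref{eq:window}, this is less than $1/4$ for large $N$. So $\Gamma>3/4$, and Lemma~\ref{lem:persist}(b) applies with $y=1/2$ and $y'=3/4$.
\end{proof}

\subsection{Any number of references}
Theorem~\ref{theo:two} needs a large $k$. With unequal shares, many references can be concentrated on a small class of blocks, and two references per block are enough.

\begin{theo}[Two phases for every $k\ge2$]\label{theo:allk}
Let $k\ge2$ and $g\ge100$. There are a network with all delays between distinct nodes in $\{1,2,3,5,7\}$, a set $\mathcal G$ consisting of all but two of its nodes, and a constant $q>0$, with the following properties.
\begin{enumerate}
\item[(a)] From the genesis state, the bound $\max_{j\in\mathcal G}X_t^{(j)}\le q\lambda/(8g)$ persists.
\item[(b)] From every initial condition with at least $15k\lambda$ common tips, the bound $\min_{j\in\mathcal G}X_t^{(j)}\ge q\lambda/4$ persists.
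\end{enumerate}
The number of nodes can be any sufficiently large integer.
\end{theo}

\begin{proof}
Define $p,q>0$ by $p+q=1/4$ and $kp/q=g$, and put $\theta:=1/(48g)$. The network has a \emph{hub} with share $3/4$, a \emph{source} with share $q$, and a set $\mathcal G$ of $n$ nodes with share $p/n$ each. The delays between distinct nodes are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & to the hub & to the source & to $\mathcal G$\\ \hline\hline
from the hub & & $7$ & $2$\\
from the source & $7$ & & random\\
from $\mathcal G$ & $1$ & $7$ & $3$\\ \hline
\end{tabular}
\end{center}
The random delays are independent. They equal $1$, $5$ and $7$ with probabilities $\theta$, $1/2$ and $1/2-\theta$.

(a) We first bound the pool of the hub. Blocks of other nodes reach it as a Poisson process of intensity at most $\lambda/4$, and each raises $X^{(\hub)}$ by at most one. Independently, at rate $3\lambda/4$, the hub issues a block, after which its pool size is at most $\max\{X^{(\hub)}-1,1\}$. So $X^{(\hub)}-1$ is dominated by an M/M/1 queue with load $1/3$ that starts empty. At any given time, w.o.p.\ $X^{(\hub)}\le\eps\lambda$.

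Put $y:=6\theta q=q/(8g)$, and assume that the pools of $\mathcal G$ are at most $y\lambda$ on $[0,t)$. Fix $j\in\mathcal G$ and a block $b\in\pool_t(j)$ other than the genesis. Every delay vector satisfies $D_j\le D_{\hub}+2$. Hence, if $b$ reached the hub by time $t-2$, then $b\in\pool_{t-2}(\hub)$. W.o.p.\ there are at most $\eps\lambda$ such blocks.

Otherwise $b$ satisfies $D_j<D_{\hub}+2$ and has age less than $D_{\hub}+2$. It is then a block of $j$ with age less than $3$, or a block of the source with age less than $9$. W.o.p., and up to errors $\eps\lambda$, there are at most $3p\lambda/n$ blocks of the first kind, and at most $4\theta q\lambda$ source blocks of age less than $5$ have reached $j$. To the source blocks of age in $[5,9)$ we apply Lemma~\ref{lem:overtake} with $\mathcal H=\mathcal G\setminus\{j\}$, $\eta=1$, $d=3$ and $\kappa=1$. They contribute at most $4q\varpi\lambda$, where
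\[
\lim_{n\to\infty}\varpi=e^{-(1-\theta)g/6}\le e^{-g/7}<\frac1{192g}=\frac\theta4 .
\]
For large $n$ and small $\eps$, the total is at most $5\theta q\lambda$. Lemma~\ref{lem:persist}(a) applies with $y'=5\theta q$.

(b) Fix $j\in\mathcal G$. Apply Lemma~\ref{lem:compare}(a) with $J=\Nodes$, $y_l=q/4$ on $\mathcal G$, $y_l=0$ for the hub and the source, $A=7$ and $B=\{(v,D):5\le v<7,\ D_j=5\}$. Again $X_t^{(j)}\ge Y_t$. For $l\in\mathcal G$, the variable $w_l$ has rate $4g/n$.

The event $\{D_j=5\}$ has probability $q/2$, and on it $I$ is the source. Condition on this event and consider the terms of $R_j(y)$, which are then independent.
\begin{itemize}
\item The term of the hub equals $9$.
\item The term of the source equals $7$ with probability $1/2-\theta$.
\item The term of $l\in\mathcal G\setminus\{j\}$ is less than $7$ only if $D_l=1$ and $w_l<3$.
\item The term of $j$ is less than $7$ only if $w_j<2$.
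\end{itemize}
Consequently, for large $n$,
\[
\Gamma\ge2\cdot\frac q2\Bigl(\frac12-\theta\Bigr)\Bigl(1-12\theta g-\frac{8g}n\Bigr)
=q\Bigl(\frac12-\theta\Bigr)\Bigl(\frac34-\frac{8g}n\Bigr)>\frac q3 .
\]
Lemma~\ref{lem:persist}(b) applies with $y=q/4$ and $y'=q/3$.
\end{proof}

\subsection{Speed of convergence to stationarity}

\begin{cor}[Exponentially slow mixing]\label{cor:mixing}
Take a network as in Theorem~\ref{theo:two} or~\ref{theo:allk}, with $N\ge2k$. There are $c,C>0$ with the following property for all large $\lambda$. From some state of size at most $C\lambda$, which is the genesis state or can be reached from it, the tip-configuration chain is still at total variation distance at least $1/3$ from its invariant law after $\lfloor e^{c\lambda}\rfloor$ steps.
\end{cor}

\begin{proof}
We first check that the protocol can produce the backlog required in part (b) of the theorems. From the genesis state, let every node issue one block within a time less than $1$. After a silence longer than $\Delta$ there are $N$ common tips.

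Suppose that all pools consist of the same $z\ge2k$ tips and nothing is in transit. With positive probability, within a time less than $1$ every node issues $\lfloor z/k\rfloor$ blocks that reference only these $z$ tips, and a silence longer than $\Delta$ follows. The new number of common tips is at least $N\lfloor z/k\rfloor>z$ and at most $Nz$. Repeat until this number first exceeds the required backlog plus $k$, and then let one more block be issued. This gives a state of the chain of size $O(\lambda)$ to which part (b) applies.

Let $c$ be a persistence constant for both parts. W.o.p.\ the first $\lfloor e^{c\lambda}\rfloor$ issuances occur before time $e^{c\lambda}$. At that step, the chains started from this state and from the genesis state satisfy incompatible bounds with probability $1-o(1)$. Their laws are thus at distance $1-o(1)$, and one of them is at distance at least $1/3$ from the invariant law.
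\end{proof}

\section{Discussion and extensions}
For large homogeneous networks with non-constant delays, a ratio of at most $2$ between the longest and the shortest delay guarantees a single phase, and no larger ratio does. Beyond this threshold, the stationary law may say little about what is observed. In the networks of Section~\ref{sec:two}, a simulation of subexponential length that starts from the genesis state sees only the low phase with high probability. The following questions remain open.

\textbf{The stationary law with two phases:}
We do not determine which phase carries the stationary mass, or whether there are further phases. This would require the exponential rates of the transitions between them. The constants in~\eqref{eq:window} are not optimised, and we do not know the least $k$ for which a homogeneous network has two phases.

\textbf{Deterministic delays and large shares:}
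Assumption~\ref{ass:jitter} excludes deterministic delays. It is what makes all pools reach order $\lambda$ in bounded time. For heterogeneous networks that satisfy Assumptions~\ref{ass:triangle} and~\ref{ass:jitter} but not~\eqref{eq:small}, we prove the bounds~\eqref{eq:single} but not that $x^-=x^+$.

\textbf{Causal delivery:}
As in~\cite{MARR}, a node processes a block on arrival, even if the blocks it references are still missing. Our examples rely on this rule. Some implementations hold a block back until all its ancestors are known. The effective delays then depend on the DAG, and our results do not decide whether two phases can occur.

\end{document}
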